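# Maximizing quadratic programs in a stream: space lower bounds for many passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the memory needed to estimate the maximum of $\sum_{i<j}a_{ij}x_ix_j$ over $x\in\{-1,1\}^n$ when the coefficients arrive as a stream, in adversarial order. Every randomized $p$-pass algorithm that estimates the maximum within a factor $\alpha$ needs $\Omega(n^2/(\alpha^2p^9\log^8n))$ bits, even for integer coefficients of magnitude at most $n$. For $\alpha\le n$ and polynomially bounded integer coefficients, one pass and $O(n^2\log^3n/\alpha^2)$ bits suffice, if running time is unrestricted. The two bounds agree up to polylogarithmic factors for any polylogarithmic number of passes. Matching the logarithmic factor of Charikar and Wirth in near-linear space takes polynomially many passes.

Both bounds extend to the weighted versions of the MAXCUT gain and of the maximum correlation in correlation clustering. For unweighted graphs, and for complete unweighted clustering instances, we prove the weaker lower bound $\Omega(n^2/(\alpha^4p^{15}\log^{18}n))$.

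## 1. Introduction

An instance $A$ of MAXQP is a list of real coefficients $a_{ij}$, for $1\le i<j\le n$. Its objective and optimum are

$$q_A(x)=\sum_{i<j}a_{ij}x_ix_j,\qquad \mathsf{OPT}(A)=\max_{x\in\{-1,1\}^n}q_A(x).\tag{1}$$

Since $q_A$ is multilinear, its maximum over $[-1,1]^n$ is also $\mathsf{OPT}(A)$. In particular, $\mathsf{OPT}(A)\ge0$.

Charikar and Wirth [9] approximated (1) within a factor $O(\log n)$ by rounding a semidefinite relaxation, and gave two applications. The first is to the *gain* of a cut, which is the fraction of the edge weight that it cuts, minus $1/2$. The second is to MAXCORR, in which pairs of items are judged similar or dissimilar, and a clustering is scored by its agreements minus its disagreements.

The quality of their rounding is now well understood. The integrality gap is $\Theta(\log n)$ [3], and in fact $(1+o(1))\ln n$ [22]. Khot and O'Donnell [16] matched their guarantee for the gain.

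We ask how far the algorithm can be improved in its use of memory. It works with all $\Theta(n^2)$ coefficients. Yet its analysis contains an estimator that uses a single counter: Lemma 4 of [9] shows that $\sum|a_{ij}|$ is within a factor $n$ of the optimum. We determine, up to polylogarithmic factors, the trade-off between these two extremes.

In our model the triples $(i,j,a_{ij})$ arrive in an adversarial order, which is the same in each of $p$ passes. An *$\alpha$-estimator* outputs a number between $\mathsf{OPT}/\alpha$ and $\mathsf{OPT}$ with probability at least $2/3$. Our lower bounds count only the bits retained between stream items. Computation and random bits are free.

The objectives from which the two applications derive are easy in this model. Cut sparsifiers give a $(1+\varepsilon)$-estimate of MAXCUT in one pass and near-linear space [2]. Ahn *et al.* [1] approximate the maximum number of agreements within a constant factor, also in near-linear space. These guarantees are lost when the value of a random solution is subtracted.

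For the gain, lower bounds follow from those for MAXCUT. For every constant $\alpha$, the instances of Kapralov and Krachun [15] give $\Omega(n)$ bits for one pass, and those of Fei, Minzer and Wang [12] give $\Omega(n^{1/3}/p)$ bits for $p$ passes. In such instances the two possible gains differ by a constant, so sparsifiers prevent them from giving much more than a linear bound. Quadratic bounds are known for exact weighted MAXCUT [8], and for sketches that must preserve every value of a quadratic form [5]. We know of no earlier polynomially superlinear bound for estimating any of our three objectives within a logarithmic factor, even in one pass.

Several results for other problems are close in spirit. Assadi, Chen and Khanna [7] proved bounds of the form $n^2/\mathrm{poly}(p)$ for exact weighted minimum $s$–$t$ cut and for the lexicographically first maximal independent set. Dagan, Kur and Shamir [10] proved a quadratic space bound for finding an approximate null vector. For algorithms restricted to linear measurements, there are bounds for testing positive semidefiniteness [19] and for estimating operator norms [18]. In that restricted model, Kacham and Woodruff [14] showed that recovering a planted low-rank matrix with $n^{2-\Omega(1)}$ measurements per round takes $\Omega(\log n/\log\log n)$ rounds.

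### 1.1. Our results

We prove that a $p$-pass $\alpha$-estimator for MAXQP needs

$$\Omega\!\left(\frac{n^2}{\alpha^2p^9\log^8n}\right)$$

bits, even for integer coefficients of magnitude at most $n$ (Theorem 2). For $\alpha\le n$ and polynomially bounded integer coefficients, we give a one-pass estimator with $O(n^2\log^3n/\alpha^2)$ bits and unrestricted running time (Theorem 3). So $n^{o(1)}$ passes save at most a factor $n^{o(1)}$ in space. With $n\,\mathrm{polylog}\,n$ bits, a logarithmic factor requires $n^{1/9-o(1)}$ passes. Even a factor $n^{0.49}$ requires polynomially many.

The same bounds hold for the weighted gain and for weighted MAXCORR. For simple unweighted graphs and for complete unweighted MAXCORR instances, our lower bound is $\Omega(n^2/(\alpha^4p^{15}\log^{18}n))$ (Theorems 4 and 5). This is nearly quadratic when $\alpha$ and $p$ are $n^{o(1)}$, but it does not match the upper bound for larger $\alpha$.

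The main step is a communication bound (Theorem 1). Each of $L$ players holds a random $k\times k$ orthogonal matrix, and the odd and even players speak in $2p$ alternating rounds. If every message has at most $10^{-4}k^2/p^3$ bits, then the conditional mean of the product decays exponentially in $L/p$. This is a linear analogue of pointer chasing [20], with a cost that is quadratic in the width of a layer.

A quadratic form with a negative diagonal can test an entry of this product. MAXQP has no diagonal, but it can simulate one by using many copies of each variable. The gap grows linearly in the number of copies, which is why $k$ is roughly $n/\alpha$.

We borrow several tools. The reduction of covariance by weak measurements is a discrete form of Eldan's localization [11]. The penalty that ties consecutive layers together is the propagation term of Kitaev's Hamiltonian [17]. Simulating a diagonal by copies is familiar from integrality gap constructions [3, 16]. Our algorithm combines a block version of the matching argument in [9] with precision sampling [6].

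### 1.2. Organization

Section 2 proves the communication bound. Section 3 gives the lower and upper bounds for MAXQP. In Section 4 we treat the MAXCUT gain and compare MAXQP with its bipartite special case. Section 5 covers MAXCORR, and Section 6 lists open problems.

## 2. Multiplying orthogonal matrices

Let $L\ge3$ be odd. Player $l$, for $1\le l\le L$, holds a matrix $U_l$ in the orthogonal group $O(k)$. A *$(p,S)$-protocol* has $R=2p$ rounds. In odd rounds each odd player takes one turn, in increasing order, and in even rounds each even player does. On its turn a player writes $S$ bits on a blackboard. These bits may depend on its own matrix and on everything written so far.

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product.

**Theorem 1** *Let $U_1,\dots,U_L$ be independent and Haar distributed. Let $\Pi$ be the transcript of a deterministic $(p,S)$-protocol with $S\le10^{-4}k^2/p^3$. Then*

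$$\mathbf E\,\big\|\mathbf E[U_L\cdots U_1\mid\Pi]\big\|^2\le k\,2^{-L/(4p)}.$$

For a distribution $\mu$ on $O(k)$, let $T(\mu)$ be its mean. Let $D(\mu)$ be its relative entropy, in nats, with respect to Haar measure. Put

$$\Psi(\mu)=2D(\mu)-\frac k6\|T(\mu)\|^2 .$$

**Lemma 1** *We have $D(\mu)\ge\frac k6\|T(\mu)\|^2$, and hence $\Psi(\mu)\ge\frac k6\|T(\mu)\|^2$.*

**Proof:** Let $G$ be a $k\times k$ matrix of independent standard normals. In the polar decomposition $G=U|G|$, the matrix $U$ is Haar distributed and independent of $|G|$. By symmetry, $\mathbf E|G|=\rho I$, where $\rho=\mathbf E\sigma$ and $\sigma$ is a uniformly chosen singular value of $G$. We have $\mathbf E\sigma^2=k$ and $\mathbf E\sigma^4=k(2k+1)\le3k^2$. Hölder's inequality therefore gives $\rho^2\ge(\mathbf E\sigma^2)^3/\mathbf E\sigma^4\ge k/3$.

Since $\mathbf E[G\mid U]=\rho U$, Jensen's inequality shows that, for every matrix $\Theta$,

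$$\mathbf E\,e^{\langle\Theta,U\rangle}\le\mathbf E\,e^{\langle\Theta,G\rangle/\rho}\le e^{3\|\Theta\|^2/(2k)}.$$

By the variational formula for relative entropy, $\langle\Theta,T(\mu)\rangle\le D(\mu)+3\|\Theta\|^2/(2k)$. Now take $\Theta=kT(\mu)/3$. □

Call $\mu$ *tame* if

$$\mathbf{Var}_{U\sim\mu}\langle\Theta,U\rangle\le\frac{18}{k}\|\Theta\|^2\quad\text{for all }\Theta .$$

Haar measure is tame, since its entries are uncorrelated and have variance $1/k$. A message can destroy this property. For example, a player may announce $U_lv$ up to sign, which leaves the mean at zero but creates a large variance.

For the analysis, we make each player reveal extra bits until its distribution is tame again. The *history* consists of all messages and extra bits so far, and $\mu_l$ is the law of $U_l$ given the history. Every turn of player $l$ now ends with the following procedure. The protocol itself ignores the extra bits.

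***Tame***

1. If $\mu_l$ is tame, stop.
2. Using only the history, choose $\Theta$ with $\|\Theta\|=1$ and $v:=\mathbf{Var}_{\mu_l}\langle\Theta,U\rangle>18/k$.
3. Let $\psi(U)=\langle\Theta,U-T(\mu_l)\rangle$ and $\eta=1/(2\sqrt k)$, so that $|\eta\psi|\le1$.
4. Using fresh randomness, announce $b\in\{-1,1\}$ with probability $(1+b\eta\psi(U_l))/2$. Return to step 1.

Given the inputs, the probability of a history is a product of factors, each depending on one matrix. So the matrices remain independent given the history, and $\mu_l$ changes only during the turns of player $l$.

**Lemma 2** *The procedure* Tame *stops almost surely. Given the earlier history, a turn of player $l$, including the extra bits, increases $\Psi(\mu_l)$ by at most $2S$ in expectation.*

**Proof:** Revealing a random variable increases the expectation of $D(\mu_l)$ by the mutual information between that variable and $U_l$. By convexity, it does not decrease the expectation of $\|T(\mu_l)\|^2$. The message therefore increases the expectation of $\Psi$ by at most $2S$.

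Now consider one extra bit $b$. It is unbiased. Its mutual information with $U_l$ is at most $\mathbf E[\eta^2\psi^2]=\eta^2v$, because relative entropy is at most the $\chi^2$ divergence. The new mean is $T(\mu_l)+b\eta\,\mathbf E[\psi(U)U]$, and $\langle\Theta,\mathbf E[\psi(U)U]\rangle=v$. So the expected squared norm of the mean grows by at least $\eta^2v^2$. The expected change in $\Psi$ is thus at most

$$2\eta^2v-\frac k6\eta^2v^2\le-\eta^2v\le-\frac{9}{2k^2}.$$

Since $\Psi\ge0$, the expected number of extra bits is finite. By Fatou's lemma, the procedure as a whole does not increase the expectation of $\Psi$. □

Between turns, every $\mu_l$ is tame. Write $T_l=T(\mu_l)$. For an interval $I=\{i,\dots,j\}$ of players, let

$$h(I)=\frac1k\|T_j\cdots T_i\|^2 .$$

Each $T_l$ has operator norm at most one, so $h(I)\le h(I')$ for every nonempty subinterval $I'$ of $I$.

Let $r_l$ be the number of turns that player $l$ has left, and set

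$$\Phi_l=\frac6{k^2}\big(\Psi(\mu_l)+2Sr_l\big),\qquad\varepsilon=\frac{12Sp}{k^2}.$$

Initially $\Phi_l=\varepsilon$. By Lemma 2, no turn increases $\Phi_l$ in conditional expectation. By Lemma 1, $h(\{l\})\le\Phi_l$.

**Lemma 3** *Suppose that deleting $l$ splits the interval $I$ into nonempty intervals $I_-$ and $I_+$. Let $h$ and $h'$ denote values before and after a turn of player $l$. Given the earlier history,*

$$\mathbf E\,h'(I)\le h(I)+18\,h(I_-)\,h(I_+).$$

**Proof:** Write the product over $I$ as $P_+T_lP_-$. The turn changes only $T_l$, and the new mean $T_l'$ satisfies $\mathbf ET_l'=T_l$. Since $T_l'$ is a conditional expectation of $U_l$,

$$\mathbf E\|P_+T_l'P_-\|^2\le\|P_+T_lP_-\|^2+\mathbf E\|P_+(U_l-T_l)P_-\|^2 .$$

Each entry of the last matrix has the form $\langle uw^T,U_l-T_l\rangle$, where $u^T$ is a row of $P_+$ and $w$ is a column of $P_-$. By tameness its second moment is at most $18|u|^2|w|^2/k$. Summing over the entries gives $18\|P_+\|^2\|P_-\|^2/k$. Dividing by $k$ proves the lemma. □

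The factors $h(I_-)$ and $h(I_+)$ may be correlated through the history, so we bound all such products at once. A *$t$-interval* is a nonempty interval whose endpoints are both silent in round $t$. Its *size* is the number of its players that are silent in that round.

Define power series with nonnegative coefficients by

$$F_1=0,\qquad G_t=\sum_{j\ge1}18^{j-1}F_t^{\,j},\qquad F_{t+1}(\lambda)=\lambda\big(\varepsilon+G_t(\lambda)\big).\tag{2}$$

Let $f_t(m)$ and $g_t(m)$ be the coefficients of $\lambda^m$ in $F_t$ and $G_t$.

**Lemma 4** *Let $I_1,\dots,I_q$ be disjoint $t$-intervals of sizes $m_1,\dots,m_q$, where $q\ge0$. Let $J$ be a set of players outside them, and let*

$$X=\prod_ih(I_i)\prod_{l\in J}\Phi_l .$$

*Then $\mathbf EX\le\varepsilon^{|J|}\prod_if_t(m_i)$ at the start of round $t$, and $\mathbf EX\le\varepsilon^{|J|}\prod_ig_t(m_i)$ at its end.*

**Proof:** At the start of round 1, every $T_l$ is zero and every $\Phi_l$ is $\varepsilon$, so the first bound holds.

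Assume the first bound for round $t$. To prove the second, we condition backwards through the turns of the round. A turn of player $l$ changes at most one factor of a product of the stated form. If that factor is $\Phi_l$, its conditional expectation does not increase. If it is $h(I)$, then $l$ is not an endpoint of $I$. Lemma 3 then bounds the product by two terms. In one, $I$ is kept. In the other, which has coefficient 18, $I$ is split at $l$ into two $t$-intervals.

Each speaker has exactly one turn in the round. So we obtain one term for each set of speakers deleted from $I_1,\dots,I_q$, evaluated at the start of the round. For an interval of size $m$, the sets of $j-1$ speakers correspond to the compositions $m=a_1+\dots+a_j$ into positive parts. We apply the first bound to every term. The resulting sum factors over the intervals, and an interval of size $m$ contributes

$$\sum_{j\ge1}18^{j-1}\sum_{a_1+\dots+a_j=m}f_t(a_1)\cdots f_t(a_j)=g_t(m).$$

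This proves the second bound.

It remains to prove the first bound for round $t+1$. Removing both endpoints from a $(t+1)$-interval of size $m\ge2$ leaves a $t$-interval of size $m-1$, and does not decrease $h$. A $(t+1)$-interval of size one is a single player $l$, and we replace $h(\{l\})$ by $\Phi_l$. The second bound for round $t$ now applies. It gives the required result, because $f_{t+1}(1)=\varepsilon$ and $f_{t+1}(m)=g_t(m-1)$ for $m\ge2$. □

Theorem 1 follows by evaluating the series.

**Proof of Theorem 1:** Fix $\lambda=1+1/R$, so that $2\le\lambda^R\le e$. We have $\varepsilon\le0.0012/p^2$ and $R(R+1)\le6p^2$, which gives

$$18e^2R(R+1)\varepsilon\le1.\tag{3}$$

We claim that $F_t(\lambda)\le(t-1)\varepsilon\lambda^{2(t-1)}$ for $t\le R$. This is clear for $t=1$. If it holds for $t$, then $18F_t(\lambda)\le1/(R+1)$ by (3). Summing the geometric series in (2) gives $G_t(\lambda)\le\lambda F_t(\lambda)\le1$. Hence

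$$F_{t+1}(\lambda)\le\lambda\varepsilon+\lambda^2F_t(\lambda)\le t\varepsilon\lambda^{2t}.$$

This proves the claim, and also shows that $G_R(\lambda)\le1$.

The set of all players is an $R$-interval of size $(L+1)/2$. By Lemma 4, at the end of the protocol,

$$\frac1k\,\mathbf E\|T_L\cdots T_1\|^2\le g_R\!\left(\frac{L+1}2\right)\le\lambda^{-(L+1)/2}\le2^{-L/(4p)}.$$

By conditional independence, $T_L\cdots T_1$ is the mean of $U_L\cdots U_1$ given the history. The transcript is a function of the history, so Jensen's inequality completes the proof. □

We need a decision version of the theorem. In the problem CHAIN, the players hold $O_1,\dots,O_L\in O(k)$. Let

$$z=e_1^TO_L\cdots O_1e_1 .$$

They must output 1 if $z\ge1/2$, and 0 if $z\le-1/2$. They share random bits, and the output is a function of these bits and the transcript.

**Lemma 5** *Let $k\ge3$, and let $L\ge4p\log_2(1000k^3)$ be odd. A $(p,S)$-protocol that solves* CHAIN *with error at most $2/5$ has $S>10^{-5}k^2/p^3$.*

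**Proof:** We first make the output distribution depend only on $z$. Draw independent public matrices $Q_0,\dots,Q_L$. Here $Q_0$ and $Q_L$ are Haar distributed in the stabilizer of $e_1$, and the others are Haar distributed in $O(k)$. Replace each $O_l$ by $Q_lO_lQ_{l-1}^T$.

The first $L-1$ new matrices are independent Haar matrices. They are also independent of the new product $Q_LPQ_0^T$, where $P=O_L\cdots O_1$. Two orthogonal matrices with the same $(1,1)$ entry lie in the same double coset of the stabilizer. So the law of the new input depends only on $z$. Let $\varphi(z)$ be the resulting probability of output 1. Then $\varphi\ge3/5$ on $[1/2,1]$, and $\varphi\le2/5$ on $[-1,-1/2]$.

Put $d=k-2$. Let $U_1,\dots,U_L$ be independent Haar matrices in $O(d)$, fix a unit vector $u\in\mathbb R^d$, and let $\zeta=u^TU_L\cdots U_1u$. Then $|\zeta|\le1$, $\mathbf E\zeta=0$ and $\mathbf E\zeta^2=1/d$.

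Given $|s|\le3/4$, choose $v,w\in\mathbb R^2$ with $|v|^2=|w|^2=3/4$ and $v\cdot w=s$. Choose $B,B'\in O(k)$ that send $e_1$ to $(v,u/2)$ and $(w,u/2)$, respectively. Give player $l$ the matrix $I_2\oplus U_l$. Player 1 multiplies its matrix by $B$ on the right, and player $L$ multiplies its matrix by $B'^T$ on the left. For this input, $z=s+\zeta/4$.

For either sign of $\zeta$,

$$\zeta\int_{-3/4}^{3/4}\big[\varphi(s+\zeta/4)-\varphi(s)\big]\,ds=\zeta\int_0^{\zeta/4}\big[\varphi(\tfrac34+r)-\varphi(-\tfrac34+r)\big]\,dr\ge\frac{\zeta^2}{20}.$$

Taking expectations, we find an $s$ with $\mathbf E[\zeta\,\varphi(s+\zeta/4)]\ge1/(30d)$. We can then fix all public randomness to obtain a deterministic protocol on $U_1,\dots,U_L$ whose output $b\in\{0,1\}$ satisfies $\mathbf E[\zeta b]\ge1/(30d)$.

Suppose that $S\le10^{-5}k^2/p^3$. Since $d\ge k/3$, Theorem 1 applies in dimension $d$. By Cauchy–Schwarz,

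$$\frac1{900d^2}\le\mathbf E\big[\mathbf E[\zeta\mid\Pi]^2\big]\le d\,2^{-L/(4p)}\le\frac1{1000d^2},$$

which is a contradiction. □

## 3. Estimating quadratic programs

### 3.1. The lower bound

**Theorem 2** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $\alpha\ge1$ and all $p\ge1$. A $p$-pass $\alpha$-estimator for* MAXQP *needs at least*

*(a) $cn^2/(\alpha^2p^9\log^8n)$ bits, even for integer coefficients of magnitude at most $W=n$;*

*(b) $cn^2/(\alpha^4p^{15}\log^{18}n)$ bits, even if every coefficient is $\pm1$, in which case we put $W=1$.*

*Whenever the stated bound exceeds one, it holds already for distinguishing $\mathsf{OPT}\le\tau$ from $\mathsf{OPT}>\alpha\tau$. Here $\tau\ge Wn$ is a threshold fixed in advance, and every pair occurs exactly once in the stream.*

Given an input to CHAIN, define a quadratic form in $y_0,\dots,y_L\in\mathbb R^k$ by

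$$H(y)=2(e_1\cdot y_0)(e_1\cdot y_L)-|y_0|^2-2L\sum_{l=1}^L|y_l-O_ly_{l-1}|^2 .$$

**Lemma 6** *If $z\le-1/2$, then $H(y)\le0$ for all $y$. If $z\ge1/2$, then there are unit vectors $y_0^*,\dots,y_L^*$ with $H(y^*)\ge1/2$.*

**Proof:** Let $P=O_L\cdots O_1$. The unit vectors $e_1$ and $P^Te_1$ have inner product $z$. So the largest eigenvalue of the form $y_0\mapsto2(e_1\cdot y_0)(e_1\cdot Py_0)$ is $1+z$. Take a unit eigenvector $y_0^*$ for it, and let $y_l^*=O_ly_{l-1}^*$. Then $H(y^*)=z$, which proves the second claim.

For the first claim, let $r=y_L-Py_0$. The triangle inequality and Cauchy–Schwarz give $|r|^2\le L\sum_l|y_l-O_ly_{l-1}|^2$. If $z\le-1/2$, then

$$2(e_1\cdot y_0)(e_1\cdot y_L)\le\tfrac12|y_0|^2+2|y_0||r|\le|y_0|^2+2|r|^2 ,$$

and so $H(y)\le0$. □

Expanding the squares, we have

$$H(y)=2(e_1\cdot y_0)(e_1\cdot y_L)-\sum_{l=0}^L\gamma_l|y_l|^2+4L\sum_{l=1}^Ly_l^TO_ly_{l-1},\tag{4}$$

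where $0\le\gamma_l\le4L$. Let $L$ be the least odd integer that is at least $4p\log_2(1000n^3)$. We will later choose $k$ with $3\le k\le n/(2L)$. Put

$$m=\left\lfloor\frac n{(L+1)k}\right\rfloor\ge\frac n{4Lk},\qquad\beta=\min\left\{1,\,4\sqrt{\frac{\ln n}k}\right\}.$$

***ChainToQP***

1. For $0\le l\le L$ and $1\le j\le m$, create a vector $x_{l,j}$ of $k$ variables. Add dummy variables to bring the total to $n$.
2. Draw independent public Haar matrices $Q_{l,j}\in O(k)$, and let $y_l(x)=\sum_jQ_{l,j}x_{l,j}$.
3. Define the instance $A$ by
$$8L\beta\,q_A(x)=H(y(x))+\sum_{l,j}\gamma_l|x_{l,j}|^2 .\tag{5}$$

The last sum cancels all the square terms, so (5) does define a MAXQP instance. The coefficients between layers $l-1$ and $l$ are known to player $l$. All other coefficients are public.

**Lemma 7** *For every input to* CHAIN*, the following hold with probability $1-o(1)$. All coefficients of $A$ lie in $[-1,1]$. If $z\le-1/2$, then $\mathsf{OPT}(A)\le n/\beta$. If $z\ge1/2$, then*

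$$\mathsf{OPT}(A)\ge Y:=\frac{n^2}{2^{12}L^3k\beta\ln n}.$$

**Proof:** A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $r$ in magnitude with probability at most $2e^{-kr^2/2}$. It therefore exceeds $\beta$ with probability at most $2n^{-8}$. By a union bound, with probability $1-o(1)$, every entry of

$$Q_{l,j}^TQ_{l,j'}\ \ (j\ne j'),\qquad Q_{l,j}^TO_lQ_{l-1,j'},\qquad Q_{l,j}^Te_1$$

has magnitude at most $\beta$. When $z\ge1/2$, the same holds for the vectors $Q_{l,j}^Ty_l^*$. Assume this event.

The three parts of (4) involve disjoint sets of pairs of variables. Their coefficients are at most $2\beta^2$, $8L\beta$ and $4L\beta$ in magnitude. This proves the first claim.

If $z\le-1/2$, then by Lemma 6 the right side of (5) is at most $4Ln$ on the cube. This proves the second claim.

If $z\ge1/2$, set $x_{l,j}=Q_{l,j}^Ty_l^*/\beta$, and set the dummy variables to zero. This point lies in $[-1,1]^n$, and $y(x)=(m/\beta)y^*$. Hence

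$$\mathsf{OPT}(A)\ge\frac{m^2}{16L\beta^3}\ge\frac{n^2}{2^8L^3k^2\beta^3}\ge Y,$$

where the last step uses $k\beta^2\le16\ln n$. □

It remains to round the coefficients and to choose $k$.

**Proof of Theorem 2:** The players build $A$ and clip its coefficients to $[-1,1]$. On the event of Lemma 7, clipping changes nothing. They then round the coefficients, as follows.

In case (a), put $\Delta=n/\beta$. Round each coefficient to the nearest multiple of $1/n$. This changes every objective value by at most $n/4\le\Delta$. Choose

$$k=\left\lfloor\frac n{2^{14}\alpha L^3\ln n}\right\rfloor,$$

so that $Y\ge4\alpha\Delta$.

In case (b), put $\Delta=n^{3/2}$. This is at least $n/\beta$, because $\beta\ge k^{-1/2}$. Round each coefficient independently to $\pm1$, preserving its mean. By Hoeffding's inequality and a union bound, every objective value changes by at most $\Delta$, except with probability $2^{n+1}e^{-n}$. Choose

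$$k=\left\lfloor\frac n{2^{32}\alpha^2L^6\ln^3n}\right\rfloor.$$

Since $k\beta\le4\sqrt{k\ln n}$, we again have $Y\ge4\alpha\Delta$.

In both cases $k\le n/(2L)$. If $k<3$, then for small enough $c$ the stated bound is less than one, and there is nothing to prove. So assume that $k\ge3$.

Multiply the rounded coefficients by $W$, and let $\tau=2W\Delta\ge Wn$. With probability $1-o(1)$, the optimum is at most $\tau$ if $z\le-1/2$, and at least $W(Y-\Delta)>\alpha\tau$ if $z\ge1/2$.

Suppose that a $p$-pass algorithm with $S$ bits distinguishes these two cases, as every $\alpha$-estimator does. Assign the public coefficients to player 1. Order the stream by owner, with the odd players first and the even players after them. On its turn, each player runs the algorithm on its own coefficients and writes down the memory state.

This is a $(p,S)$-protocol for CHAIN with error at most $1/3+o(1)\le2/5$. Lemma 5 gives $S>10^{-5}k^2/p^3$. Substituting the two values of $k$, with $L=\Theta(p\log n)$, gives (a) and (b). □

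An algorithm that finds an approximate solution can evaluate it with one more pass and $O(n)$ more bits. So, up to an additive $O(n)$, the bounds apply to finding a solution as well.

### 3.2. A one-pass algorithm

By adding dummy variables, we may assume that $n$ is prime. We index the variables by $\mathbb F_n$. Fix $2\le s\le n$. For $b=(u,v)\in\mathbb F_n^2$ with $u\ne0$, *block $b$* consists of the variables $ui+v$ for $1\le i\le s$. Let $A_b$ be the instance induced on this block, with its variables renamed $1,\dots,s$. Put

$$V=\sum_b\mathsf{OPT}(A_b).$$

The following sketch estimates $V$ while storing only one instance on $s$ variables. The symbol $\circ$ denotes the coordinatewise product.

***SketchQP***

1. Fix a prime $M\in[2n^2,4n^2]$. Draw pairwise independent uniform values $r_b\in\{1,\dots,M\}$, and let $w_b=\lceil M/r_b\rceil$.
2. Independently, draw vectors $\sigma_b\in\{-1,1\}^s$ whose coordinates, over all $b$, are unbiased and 16-wise independent.
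3. During the pass, maintain the instance $Z$ given by $q_Z(x)=\sum_bw_b\,q_{A_b}(\sigma_b\circ x)$.
4. Compute $\mathsf{OPT}(Z)$ by exhaustive search.

**Theorem 3** *For $1\le\alpha\le n$ and integer coefficients of magnitude $n^{O(1)}$,* MAXQP *has a one-pass $\alpha$-estimator that uses $O(n^2\log^3n/\alpha^2)$ bits, with no restriction on running time.*

**Lemma 8** $\ \frac{s^2}2\,\mathsf{OPT}(A)\le V\le2ns\,\mathsf{OPT}(A)$.

**Proof:** Every pair of variables lies in exactly $s(s-1)$ blocks. Restricting an optimal solution to each block shows that $V\ge s(s-1)\mathsf{OPT}(A)$.

For disjoint blocks, the sum of the optima is at most $\mathsf{OPT}(A)$. To see this, multiply an optimal solution of each block by an independent random sign, and set the other variables to zero. All terms between blocks then have mean zero.

The blocks $(u,v+jus)$, for $0\le j<\lfloor n/s\rfloor$, are disjoint. Summing over all $(u,v)$ gives $\lfloor n/s\rfloor V\le n(n-1)\mathsf{OPT}(A)$, and the upper bound follows. □

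**Lemma 9** *We have $\mathbf E\,\mathsf{OPT}(Z)\le(2+\ln M)V$. Moreover, $\mathsf{OPT}(Z)\ge V$ with probability at least an absolute constant $c_0>0$.*

**Proof:** The first claim holds because $\mathsf{OPT}(Z)\le\sum_bw_b\mathsf{OPT}(A_b)$ and $\mathbf Ew_b\le2+\ln M$.

For the second, assume that $V>0$, and consider the events $r_b\le M\,\mathsf{OPT}(A_b)/V$. They are pairwise independent, and their probabilities have a sum $\theta\in[1/2,1]$. So one of them occurs with probability at least $\theta-\theta^2/2\ge3/8$. Condition on values of the $r_b$ for which the event of some block $a$ occurs. Then $w_a\mathsf{OPT}(A_a)\ge V$.

Let $x^*$ be optimal for $A_a$. We have $q_Z(\sigma_a\circ x^*)\ge V+N$, where

$$N=\sum_{b\ne a}w_b\,q_{A_b}(\sigma_b\circ\sigma_a\circ x^*).$$

This is a multilinear polynomial of degree four in the signs, with mean zero. If it is identically zero, we are done. Otherwise, its first four moments are the same as under full independence. Bonami's lemma [21] therefore gives $\mathbf EN^4\le9^4(\mathbf EN^2)^2$. By Hölder's inequality and Cauchy–Schwarz,

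$$\frac{(\mathbf EN^2)^{1/2}}{81}\le\mathbf E|N|=2\,\mathbf E\max\{N,0\}\le2\big(\mathbf EN^2\cdot\mathbf{Pr}[N>0]\big)^{1/2}.$$

Hence $N>0$ with probability at least $1/162^2$. □

**Proof of Theorem 3:** Run $c_1=\lceil2/c_0\rceil$ independent copies of *SketchQP*, and let $Z^*$ be the largest value found. Put $\Lambda=6c_1(2+\ln M)$, which is $O(\log n)$. By Lemma 9 and Markov's inequality, $V\le Z^*\le\Lambda V$ with probability at least $1-e^{-2}-1/6>2/3$. In that case Lemma 8 gives

$$\frac s{4n\Lambda}\,\mathsf{OPT}(A)\le\frac{Z^*}{2ns\Lambda}\le\mathsf{OPT}(A).$$

We take $s=\lceil4n\Lambda/\alpha\rceil$ and output the middle quantity. If $s>n$, we store all of $A$ instead.

The random seeds and each coefficient of $Z$ take $O(\log n)$ bits. Both the updates and the exhaustive search fit in $O(s^2\log n)$ bits, which is the stated bound. □

## 4. Observations

### 4.1. The gain of a cut

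**Theorem 4** *For sufficiently large even $n$, the bounds of Theorem 2, with a smaller constant, hold for $\alpha$-estimating the maximum gain of an $n$-vertex graph. Bound (a) holds for integer edge weights in $[0,n]$, and bound (b) holds for simple unweighted graphs. The upper bound of Theorem 3 holds for $\alpha\le n$ and polynomially bounded nonnegative integer weights.*

**Proof:** For the upper bound, let $a_{ij}$ be minus the weight of edge $ij$. As observed in [9], the maximum gain is $\mathsf{OPT}(A)$ divided by twice the total weight. The total weight takes one counter.

For the lower bounds, take an instance $A$ from Theorem 2, with $\nu=n/2$ variables and gap $2\alpha$. Create a vertex $(i,\sigma)$ for each variable $i$ and each sign $\sigma$. For $i<j$, join $(i,\sigma)$ to $(j,\sigma')$ with weight $(W-\sigma\sigma'a_{ij})/2$. These edges can be generated when $a_{ij}$ is read. In case (b), the weights are 0 or 1. In case (a), doubling them gives integers in $[0,n]$ and leaves every gain unchanged.

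Describe a cut by signs $X_{i,\sigma}$. Put $x_i=(X_{i,1}-X_{i,-1})/2$ and $t_i=(X_{i,1}+X_{i,-1})/2$. The cut weight minus the uncut weight equals

$$2q_A(x)-2W\sum_{i<j}t_it_j .\tag{6}$$

We have $-2\sum_{i<j}t_it_j\le\sum_it_i^2\le\nu$. Also, every $x\in\{-1,1\}^\nu$ arises from a cut with $t=0$. So the maximum of (6) lies between $2\mathsf{OPT}(A)$ and $2\mathsf{OPT}(A)+W\nu$.

This maximum is at most $3\tau$ in one case, and more than $4\alpha\tau$ in the other. The total weight is $W\nu(\nu-1)$ for every $A$, so an $\alpha$-estimate of the gain distinguishes the two cases. □

### 4.2. The bipartite problem

MAXQP extends the problem of Alon and Naor [4], which is to maximize $x^TBy$ over two separate sign vectors. In terms of integrality gaps, the extension costs only a logarithmic factor. In terms of space, it can cost much more. By Theorem 2, a one-pass $O(\sqrt n)$-estimator for MAXQP needs $n/\mathrm{polylog}\,n$ bits. A standard argument shows that the bipartite problem needs only polylogarithmically many.

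**Lemma 10** *For $n\times n$ matrices $B$ with polynomially bounded integer entries, $\max_{x,y}x^TBy$ has a one-pass $O(\sqrt n)$-estimator that uses $\mathrm{polylog}\,n$ bits.*

**Proof:** Let $\rho$ be the sum of the Euclidean norms of the rows of $B$. For every sign vector $y$, the maximum lies between $\|By\|_1$ and $\sqrt n\,\rho$.

Take $y$ to be fourwise independent. Comparing second and fourth moments in each row gives $\mathbf E\|By\|_1\ge\rho/\sqrt3$. The triangle inequality gives $\mathbf E\|By\|_1^2\le\rho^2$. By the Paley–Zygmund inequality, $\|By\|_1\ge\rho/(2\sqrt3)$ with probability at least $1/12$.

Indyk's sketch [13] estimates $\|By\|_1$ within a factor two in polylogarithmic space, with any desired constant error probability. We return the largest estimate over constantly many independent choices of $y$. □

## 5. Estimating correlation in correlation clustering

A MAXCORR instance gives each pair of items a weight, positive for a similar pair and negative for a dissimilar one. The correlation of a clustering is the total weight within clusters minus the total weight across clusters. An instance is *complete and unweighted* if every weight is $\pm1$.

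**Theorem 5** *For sufficiently large even $n$, the bounds of Theorem 2, with a smaller constant, hold for $\alpha$-estimating* MAXCORR *on $n$ items. Bound (a) holds for integer weights of magnitude at most $n$, and bound (b) holds for complete unweighted instances. The upper bound of Theorem 3 holds for $\alpha\le n$ and polynomially bounded integer weights.*

**Proof:** Let $\mathsf{OPT}_n$ be the correlation of the clustering into singletons, and let $\mathsf{OPT}_2$ be the best correlation with at most two clusters. Lemma 7 of [9] states that the maximum correlation is at most $\mathsf{OPT}_n+2\mathsf{OPT}_2$, and its proof applies unchanged to weighted instances. So the larger of these two quantities is within a factor three of the maximum. The first takes one counter, and the second is a MAXQP optimum. Theorem 3 now gives the upper bound for $\alpha\ge3$. For smaller $\alpha$, we store the instance.

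For the lower bounds, take $A$ from Theorem 2, with $\nu=n/2$ variables and gap $3\alpha$. Create items $(i,\sigma)$ as before. For $i<j$, give the pair $(i,\sigma),(j,\sigma')$ the weight $\sigma\sigma'a_{ij}$. Give each of the $\nu$ *twin* pairs $(i,1),(i,-1)$ the weight $-1$.

For a cluster $C$, let $x^C_i=\mathbf 1[(i,1)\in C]-\mathbf 1[(i,-1)\in C]$. The weights of the non-twin pairs sum to zero. These pairs therefore contribute $2\sum_Cq_A(x^C)$ to the correlation, and the twin pairs contribute at most $\nu$.

With independent random signs $\xi_C$, the vector $\frac12\sum_C\xi_Cx^C$ lies in $[-1,1]^\nu$. Its expected objective value is $\frac14\sum_Cq_A(x^C)$. So every clustering has correlation at most $8\mathsf{OPT}(A)+\nu$.

Conversely, let $x$ be optimal for $A$. The cluster $\{(i,x_i)\}$ and its complement have correlation $4\mathsf{OPT}(A)+\nu$. The maximum correlation is thus at most $9\tau$ in one case, and more than $12\alpha\tau$ in the other. □

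## 6. Open problems

We have not determined the dependence on the number of passes, and we do not expect the exponent 9 to be tight. A factor $p^3$ comes from Theorem 1, and a factor $p^6$ from placing a chain of length $L$ inside $n$ variables. How many passes does an $O(\log n)$-estimator need when it has near-linear space?

For unweighted instances, the dependence on the approximation factor lies between $\alpha^{-4}$ and $\alpha^{-2}$. Our loss comes from the error of $n^{3/2}$ introduced by independent rounding. Avoiding it would seem to need a rich family of $\pm1$ instances whose optimum is far below $n^{3/2}$.

Finally, our lower bound uses the order of the stream to keep adjacent layers apart. We do not know whether it holds when the coefficients arrive in random order.

## References

[1] K. J. Ahn, G. Cormode, S. Guha, A. McGregor, and A. Wirth. Correlation clustering in data streams. In *Proc. of ICML*, 2015. arXiv:1812.02023.

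[2] K. J. Ahn and S. Guha. Graph sparsification in the semi-streaming model. In *Proc. of ICALP*, 2009.

[3] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Invent. Math.*, 163:499–522, 2006.

[4] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35:787–803, 2006.

[5] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, and Q. Zhang. On sketching quadratic forms. In *Proc. of ITCS*, 2016. arXiv:1511.06099.

[6] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *Proc. of FOCS*, 2011.

[7] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *Proc. of STOC*, 2019.

[8] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz. Hardness of distributed optimization. In *Proc. of PODC*, 2019.

[9] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proc. of FOCS*, 2004.

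[10] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *Proc. of COLT*, 2019.

[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

[12] Y. Fei, D. Minzer, and S. Wang. Multi-pass streaming lower bounds for approximating Max-Cut. In *Proc. of FOCS*, 2025.

[13] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 53:307–323, 2006.

[14] P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. In *Proc. of NeurIPS*, 2023.

[15] M. Kapralov and D. Krachun. An optimal space lower bound for approximating MAX-CUT. In *Proc. of STOC*, 2019.

[16] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5:83–117, 2009.

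[17] A. Kitaev, A. Shen, and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[18] A. Krishnan, S. Mohanty, and D. Woodruff. On sketching the $q$ to $p$ norms. In *Proc. of APPROX*, 2018.

[19] D. Needell, W. Swartworth, and D. Woodruff. Testing positive semidefiniteness using linear measurements. In *Proc. of FOCS*, 2022.

[20] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22:211–219, 1993.

[21] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[22] Quantitative bounds for graph Grothendieck constants. Preprint, arXiv:2612.07169, 2026.
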